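# Support Vector Training for Contingency Table Scores at the Accelerated Finite-Sum Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Joachims' support vector method for multivariate performance scores minimizes a risk that is not a sum over the examples. Zhang, Saha and Vishwanathan showed that cutting plane methods can need $\Omega(1/\epsilon)$ passes over the data for such risks, and proposed a batch method with $O(1/\sqrt\epsilon)$ passes. We show that the speedup which variance reduction gives for decomposable losses is available here too. Let the $n$ examples lie in a ball of radius $R$ in $\mathbb R^d$, let $\lambda$ be the regularization parameter, and let $\kappa=R^2/(\lambda\epsilon)\ge1$. For every score defined by the binary contingency table, our randomized algorithm finds an $\epsilon$ accurate solution in $\tilde O(nd+d\sqrt{n\kappa}+\kappa)$ real arithmetic operations, plus time nearly linear in the size of the table. No convexity, smoothness or monotonicity of the score is assumed. For the $F_\beta$-score, the Jaccard index, precision at $k$ and the precision/recall break-even point, with $\lambda\le R^2$ and $\epsilon\le1$, the total time is $\tilde O(nd+d\sqrt{n\kappa})$. This equals the bound of accelerated finite-sum methods for the hinge loss, and improves on accelerated batch training by a factor of up to $\sqrt n$.

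## 1 Introduction

Given examples $\mathbf x_i\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$, a linear Support Vector Machine (SVM) is trained by solving

$$\min_{\mathbf w}\ J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w).\tag{1}$$

When performance is judged by a multivariate score such as $F_1$, Joachims [2] takes

$$R_{\rm emp}(\mathbf w)=\max_{\bar{\mathbf y}\in\{-1,1\}^n}\Big[\Delta(\mathbf y,\bar{\mathbf y})+\frac1n\sum_{i=1}^n\langle\mathbf w,\mathbf x_i\rangle(\bar y_i-y_i)\Big],\tag{2}$$

where $\Delta$ is the loss of the labeling $\bar{\mathbf y}$. We call $\mathbf w$ *$\epsilon$ accurate* if $J(\mathbf w)\le\min J+\epsilon$. We work under the usual assumption

- **A1:** $\|\mathbf x_i\|\le R$ for all $i$,

and write $\kappa:=R^2/(\lambda\epsilon)$, which we take to be at least 1.

Cutting plane methods (CPM) solve this problem in $O(\kappa)$ iterations [3]. Zhang, Saha and Vishwanathan [1] constructed examples, including one for the $F_1$-score, on which CPM need $\Omega(1/\epsilon)$ iterations. They asked for solvers that improve on $O(nd/\epsilon)$ effort in $n$, $d$ and $\epsilon$, and they improved the dependence on $\epsilon$ by smoothing [1, 4]. Every iteration of these methods reads all the data. Indeed, [1] regards batch processing as unavoidable for (2), because the risk does not decompose.

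For the hinge loss, much better bounds have since been found. Accelerated variance-reduced methods take time $\tilde O(nd+d\sqrt{n\kappa})$ [5, 6], which is polylogarithmically many passes whenever $\kappa\le n$. These methods use the fact that the derivative of one example's loss depends on that example alone. In (2), whether an example contributes to the subgradient depends on its rank among all the others, and on a maximization over a table that need not be concave.

We show that the same rate nevertheless holds for every score defined by the contingency table, up to an additive $\kappa$ and the cost of reading the table. The proof has three parts.

1. We introduce a short vector that stands in for the sorted scores. The table interacts only with this vector, and the data interact with it through convex constraints.
2. These constraints have one dual variable for each pair of an example and a threshold. We represent them implicitly, and show that the normalizing constants needed to update them can be estimated from a small sample, with a variance that vanishes at the solution.
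3. The weights of nearby table entries change at nearly equal rates. This lets us sample from the table without scanning it at every iteration.

**Notation:** Bold lower case letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $[t]_+=\max(t,0)$. Running times count real arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and uniform random draws. The failure probability is $\rho$, and $\tilde O$ hides factors polylogarithmic in $n$, $d$, $\kappa$ and $1/\rho$. The letter $C$ denotes absolute constants.

Section 2 describes the scores, and Section 3 states the results. Section 4 reduces training to a saddle point problem, which Section 5 solves. Section 6 discusses related work and limitations. The longer proofs are in the appendices.

## 2 Contingency Table Scores

Let there be $n_+\ge1$ positive and $n_-\ge1$ negative examples. A labeling with $k$ false negatives and $l$ false positives has the counts

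$$\mathrm{FN}=k,\qquad \mathrm{FP}=l,\qquad \mathrm{TP}=n_+-k,\qquad \mathrm{TN}=n_--l.$$

A *contingency table score* is any loss of the form $\Delta(k,l)\in\mathbb R\cup\{-\infty\}$. A pair $(k,l)$ is *admissible* if $\Delta(k,l)$ is finite. We write $M\ge1$ for the number of admissible pairs. Always $M\le(n_++1)(n_-+1)$. Precision at $k$, recall at $k$ and the precision/recall break-even point (PRBEP) fix the number of predicted positives, so they have $M\le n+1$.

Put $u_i=-2y_i\langle\mathbf w,\mathbf x_i\rangle$. Let $S^\pm_k(\mathbf w)$ be $1/n$ times the sum of the $k$ largest $u_i$ in class $\pm$. Maximizing (2) over the labelings with given counts yields

$$R_{\rm emp}(\mathbf w)=\max_{k,l}\big[\Delta(k,l)+S_k^+(\mathbf w)+S_l^-(\mathbf w)\big].\tag{3}$$

Most scores in use have a short formula. We call $\Delta$ a *product score* if it is a linear combination, with $O(1)$ terms and $O(1)$ coefficients, of functions

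$$\prod_t L_t^{\gamma_t}\in[0,1],\qquad \sum_t|\gamma_t|=O(1).$$

Each product has $O(1)$ factors, and each $L_t$ is a linear form in the four counts with nonnegative coefficients, which may depend on $n_\pm$. A product is read as 0 if one of its forms vanishes.

For example,

$$F_\beta=\frac{(1+\beta^2)\mathrm{TP}}{(1+\beta^2)\mathrm{TP}+\beta^2\mathrm{FN}+\mathrm{FP}},$$

so $1-F_\beta$ is a product score. So are the losses for the Jaccard index, precision, the geometric and harmonic means of the two class accuracies, and the Matthews correlation coefficient. The implied constants do not depend on the class proportions.

## 3 Upper and Lower Bounds

**Theorem 1** *Assume **A1**. Let $\Delta$ be any contingency table score, given as the list of its $M$ admissible pairs and their values. There is a randomized algorithm that returns an $\epsilon$ accurate solution of (1)–(2) with probability at least $1-\rho$, in expected time*

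$$\tilde O\big(nd+d\sqrt{n\kappa}+\kappa+M\big).$$

The term $M$ is what a single CPM iteration spends on scanning a general table. The term $\kappa$ is at most $d\sqrt{n\kappa}$ unless $\kappa>nd^2$. For common scores these terms can be removed.

**Theorem 2** *Assume **A1**, $\lambda\le R^2$ and $\epsilon\le1$. The guarantee of Theorem 1 can be attained in expected time*

*(a) $\tilde O(nd+d\sqrt{n\kappa}+\kappa)$ for every product score;*

*(b) $\tilde O(nd+d\sqrt{n\kappa})$ for $F_\beta$, the Jaccard index, and every score with $M=O(n)$.*

Table 1 compares these bounds with earlier ones.

| Method | Passes over the data | Work on the score |
|---|---|---|
| CPM [2, 3] | $\kappa$ | a maximization over the table per pass |
| Smoothing [1, 4] | $\sqrt\kappa$ | a smoothed maximization per pass |
| Matrix-vector method [8] | $\kappa^{1/3}$ | proximal subproblems, not charged |
| Row and column sampling [9, 10] | $1+\sqrt{\kappa/\min(n,d)}$ | a proximal step in $\mathbb R^n$ per sample |
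| **Theorem 1** | $1+\sqrt{\kappa/n}$ | $\kappa+M$ in total |
| Hinge loss only [5, 6] | $1+\sqrt{\kappa/n}$ | none |

Table 1: Upper bounds, up to logarithmic factors. A pass means $nd$ operations. The third and fourth rows come from applying general saddle point results to the dual of (2) over $[0,1]^n$, with restarts.

For the hinge loss, stochastic subgradient descent reads only $\tilde O(\kappa)$ examples [19], so the term $nd$ can be avoided when $\kappa\ll n$. This is not possible for multivariate scores in general.

**Proposition 3** *There is a constant $c>0$ with the following property. Take the $F_1$-score with $d=1$, $R=1/2$, $\lambda=1/32$, a large even $n$, and $\epsilon\le c/\sqrt n$. Every algorithm that finds an $\epsilon$ accurate solution with probability $2/3$ must read more than $n/4$ examples in the worst case.*

So for these parameters and $C\sqrt n\le\kappa\le n$, our number of example accesses is optimal up to logarithms. Theorem 2 and Proposition 3 are proved in Appendices D and E.

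## 4 Constructing a Saddle Point Problem

### 4.1 Restarts

Rescale $\mathbf w$ and $\lambda$ so that $u_i=\langle\mathbf z_i,\mathbf w\rangle$ with $\|\mathbf z_i\|\le1$. Then $1/(\lambda\epsilon)=4\kappa$ and $R_{\rm emp}$ is 1-Lipschitz. Hence the minimizer of $J$ has norm at most $1/\lambda$, and the origin is $1/(2\lambda)$ accurate.

Suppose $\mathbf w^\circ$ is $E$ accurate, with $E\le1/(2\lambda)$. By strong convexity the minimizer lies within $r=\sqrt{2E/\lambda}\le1/\lambda$ of $\mathbf w^\circ$. On the unit ball, the function $f(\mathbf w):=J(\mathbf w^\circ+r\mathbf w)/r$ is 4-Lipschitz and has the form

$$f(\mathbf w)=g(\mathbf w)+\max_{k,l}\big[\Delta(k,l)+S_k^+(\mathbf w)+S_l^-(\mathbf w)\big].\tag{4}$$

Here $g$ is a convex quadratic whose Hessian is a multiple of the identity, and $\Delta$ has been divided by $r$. The sums $S_k^\pm$ are now formed from $u_i(\mathbf w)=b_i+\langle\mathbf z_i,\mathbf w\rangle$, where $b_i=\langle\mathbf z_i,\mathbf w^\circ\rangle/r$.

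**Theorem 4** *For $\delta\in(0,1/2)$, the function (4) can be minimized over the unit ball to accuracy $10\delta$, with probability at least $1-\rho$, in expected time $\tilde O(nd+d\sqrt n/\delta+\delta^{-2}+M)$. Here $\tilde O$ also hides logarithms of $1/\delta$.*

**Proof of Theorem 1** Theorem 4 with $\delta=E/(20r)$ halves $E$. After $O(\log 2\kappa)$ such stages we have $E\le\epsilon$, and every stage has $1/\delta=O(\sqrt\kappa)$. Divide the failure probability among the stages. ■

Sections 4.2–5.2 prove Theorem 4.

### 4.2 Separating the Table from the Data

Let $n_0=\lceil\delta n\rceil$. In each class, mark the counts $0,n_0,2n_0,\dots$ below the class size, and mark the class size itself. A *node* $j$ consists of a class and a marked count $k_j$. There are $N\le1/\delta+4$ nodes. For a node $j$ we define:

- $I_j$, the set of examples in its class;
- $S_j:=S^\pm_{k_j}$, for that class;
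- $t_j$, the $\max(k_j,1)$-th largest $b_i$ with $i\in I_j$;
- for $k_j>0$, the number $\nu_j$, equal to $1/n$ times the distance from $k_j$ to the preceding mark.

Note that $\sum_j\nu_j=1$. Let $\mathbf v$ have one coordinate for each node with $k_j>0$, and put

$$\|\mathbf v\|_\nu^2=\sum_j\nu_jv_j^2,\qquad (A\mathbf v)_j=\sum_{j'\text{ in the class of }j,\ 0<k_{j'}\le k_j}\nu_{j'}v_{j'}.$$

A *cell* $m=(j,j')$ is a pair of a positive and a negative node. It contains the pairs $(k,l)$ that round down to the marks $(k_j,k_{j'})$. Set

$$\Gamma_m=\max_{(k,l)\in m}\big[\Delta(k,l)+S_k^+(\mathbf 0)+S_l^-(\mathbf 0)\big],\tag{5}$$

and discard the cells with $\Gamma_m=-\infty$. After sorting the $b_i$, all $\Gamma_m$ can be computed in time $O(n+M+N^2)$. This is the only place where the algorithm uses $\Delta$.

The primal variable is $\xi=(\mathbf w,\mathbf v,\mathbf c)$, where $\mathbf c\in\mathbb R^N$. It ranges over the set $\Xi$ given by $\|\mathbf w\|\le1$, $\|\mathbf v\|_\infty\le1$ and $\|\mathbf c\|_\infty\le1$. Define the affine functions

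$$\begin{aligned}
\ell_m(\mathbf v)&=\tfrac12\big(\Gamma_m+(A\mathbf v)_j+(A\mathbf v)_{j'}\big),\\
\psi_j(\xi)&=\tfrac{k_j}n(t_j+c_j)-S_j(\mathbf 0)-(A\mathbf v)_j,\\
s_{ij}(\xi)&=u_i(\mathbf w)-t_j-c_j,
\end{aligned}$$

and the convex function

$$F(\xi)=\tfrac12g(\mathbf w)+\max_m\ell_m(\mathbf v)+\max_j\Big[\psi_j(\xi)+\frac1n\sum_{i\in I_j}[s_{ij}(\xi)]_+\Big].\tag{6}$$

**Lemma 5** *For $\|\mathbf w\|\le1$, we have $|f(\mathbf w)-2\min_{\mathbf v,\mathbf c}F(\mathbf w,\mathbf v,\mathbf c)|\le2\delta$.*

**Proof** Let $G_k^\pm=S_k^\pm(\mathbf w)-S_k^\pm(\mathbf 0)$, and write $G_j$ for its value at node $j$. Each $u_i$ differs from $b_i$ by at most 1, so each order statistic does too. Therefore $|G^\pm_k-G^\pm_{k-1}|\le1/n$.

Rounding $k$ down to a mark thus changes $G_k^\pm$ by at most $(n_0-1)/n\le\delta$. It follows that $f(\mathbf w)$ is within $2\delta$ of

$$\hat f:=g(\mathbf w)+\max_{m=(j,j')}[\Gamma_m+G_j+G_{j'}].$$

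The same bound on increments gives a vector $\hat{\mathbf v}$ with $\|\hat{\mathbf v}\|_\infty\le1$ and $(A\hat{\mathbf v})_j=G_j$ for all $j$.

The sum of the $k$ largest $u_i$ equals $\min_t\{kt+\sum_i[u_i-t]_+\}$, and the minimum is attained at the $\max(k,1)$-th largest $u_i$ (see [16]). For $k=k_j$ this point is within 1 of $t_j$. So minimizing the $j$-th bracket of (6) over $c_j$ gives $G_j-(A\mathbf v)_j$, and

$$2\min_{\mathbf c}F=g(\mathbf w)+2\max_m\ell_m(\mathbf v)+2\max_j\big[G_j-(A\mathbf v)_j\big]\ge\hat f.$$

Equality holds at $\mathbf v=\hat{\mathbf v}$. ■

### 4.3 Regularization

Introduce a distribution $P$ on the cells, a distribution $\mathbf p$ on the nodes, and numbers $q_{ij}=p_j\beta_{ij}$ with $\beta_{ij}\in[0,1]$. Quantities indexed by $ij$ exist for $i\in I_j$ and are read as zero otherwise. Let $Z$ be the compact convex set of all $\zeta=(\xi,\mathbf p,\mathbf q,P)$.

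The function $F(\xi)$ is the maximum over $(\mathbf p,\mathbf q,P)$ of $\frac12g(\mathbf w)+\mathcal L$, where

$$\mathcal L=\sum_mP_m\ell_m(\mathbf v)+\sum_jp_j\psi_j(\xi)+\frac1n\sum_{i,j}q_{ij}s_{ij}(\xi).$$

Let $\mathcal G=(\nabla_\xi\mathcal L,-\nabla_{\mathbf p,\mathbf q,P}\mathcal L)$. Since $\mathcal L$ is affine in each group of variables,

$$\langle\mathcal G(\zeta),\zeta-\zeta'\rangle=\mathcal L(\xi;\mathbf p',\mathbf q',P')-\mathcal L(\xi';\mathbf p,\mathbf q,P)=\langle\mathcal G(\zeta'),\zeta-\zeta'\rangle.\tag{7}$$

We smooth the hinge by $\varphi(t)=[t]_++\frac12e^{-|t|}$, whose Fenchel dual we denote by $\varphi^\star$. The regularizer is $h=h_1+h_2$, where

$$\begin{aligned}
h_1&=\tfrac12\|\mathbf w\|^2+\tfrac12\|\mathbf v\|_\nu^2+\sum_j\big(p_jc_j^2+16p_j\log p_j\big)+\frac1n\sum_{i,j}p_j\varphi^\star(q_{ij}/p_j),\\
h_2&=\sum_mP_m\log P_m.
\end{aligned}$$

The term in $(\mathbf p,\mathbf c)$ is Sherman's regularizer [13]. It lets us handle $N$ thresholds at a cost of only $\log N$. The function $h$ is convex and continuous on $Z$ (Appendix A), and its range has length at most $\Theta=3+18\log N$. Put $\mu=\delta/\Theta$.

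**Lemma 6** *There is $\zeta^*\in Z$ such that*

$$\langle\mathcal G(\zeta^*),\zeta^*-\zeta\rangle+\tfrac12\big(g(\mathbf w^*)-g(\mathbf w)\big)+\mu\big(h(\zeta^*)-h(\zeta)\big)\le0\quad\text{for all }\zeta\in Z.\tag{8}$$

*It satisfies $f(\mathbf w^*)\le\min f+6\delta$. Moreover, $q^*_{ij}=p_j^*\varphi'(s_{ij}(\xi^*)/\mu)$ and $P_m^*\propto\exp(\ell_m(\mathbf v^*)/\mu)$.*

**Proof** Map $\zeta$ to the minimizer over $Z$ of $\langle\mathcal G(\zeta),\cdot\rangle+\frac12g+\mu h+\frac12\|\cdot-\zeta\|^2$. This map is continuous, so it has a fixed point by Brouwer's theorem. The optimality condition at a fixed point is (8).

By (7) and (8), $F(\xi^*)\le\min F+\mu\Theta=\min F+\delta$. Lemma 5 then gives the bound on $f(\mathbf w^*)$. The last two formulas follow by varying only $\mathbf q$, or only $P$, in (8). ■

Since $f$ is 4-Lipschitz, it suffices to find a point of the unit ball within $\delta$ of $\mathbf w^*$.

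## 5 A Variance-Reduced Algorithm for Contingency Table Scores

We use mirror prox [12], with a pull towards a randomly refreshed anchor as in [10, 11]. The variables form two blocks: block 2 is $P$, and block 1 is everything else. Let $D_b$ be the Bregman divergence of $h_b$, and let $D=D_1+D_2$.

Let $\eta\le1/8$ be a small absolute constant, fixed in Appendix C, and put

$$\theta=\eta\mu,\qquad \pi_1=\max\{\theta,\ 1/(4\sqrt n)\},\qquad \pi_2=\theta.$$

Thus $\theta\le\pi_b\le1/4$. Given the current point $\zeta$ and the anchor $\tilde\zeta$, define

$$\Psi=\frac\eta2g+\theta h+\sum_{b=1}^2\Big[(1-\theta-\pi_b)D_b(\cdot,\zeta)+\pi_bD_b(\cdot,\tilde\zeta)\Big],\qquad \operatorname{Step}(\mathbf a)=\operatorname*{argmin}_Z\big\{\langle\mathbf a,\cdot\rangle+\Psi\big\}.$$

> **Algorithm 1:** solving the local problem (4).
>
> 1. Set $\xi=0$, take $\mathbf p$ uniform, and define $\mathbf q$ and $P$ by (9) with $\chi=0$. Set $\tilde\zeta=\zeta$.
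> 2. Repeat $T$ times:
>    - $\zeta'\leftarrow\operatorname{Step}(\text{an estimate of }\eta\mathcal G(\zeta))$.
>    - $\zeta^+\leftarrow\operatorname{Step}(\text{an estimate of }\eta\mathcal G(\zeta'))$, using fresh samples.
>    - For $b=1,2$, independently with probability $\pi_b$, copy block $b$ of $\zeta$ into $\tilde\zeta$.
>    - $\zeta\leftarrow\zeta^+$.
> 3. **return** $\mathbf w$.

### 5.1 Efficient Steps

Writing down $\mathbf q$ or $P$ at every iteration would be too expensive. We store instead a *shadow point* $\chi=(\chi^w,\chi^v,\chi^c)\in\Xi$ such that

$$\beta_{ij}=\varphi'\big(s_{ij}(\chi)/\mu\big),\qquad P_m\propto\exp\big(\ell_m(\chi^v)/\mu\big).\tag{9}$$

Representing dual variables by a primal point follows [15]. The part $\chi^v$ belongs to block 2, the parts $\chi^w,\chi^c$ belong to block 1, and they are copied to the anchor with their blocks. A tilde marks anchor values.

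We now describe the step that estimates $\eta\mathcal G(\zeta^\sharp)$, where $\zeta^\sharp\in\{\zeta,\zeta'\}$.

**The variables $\mathbf q$ and $P$.** For these we use the exact components of $\eta\mathcal G(\zeta^\sharp)$. Let

$$\chi^{\rm out}=\theta\xi^\sharp+(1-\theta-\pi_b)\chi+\pi_b\tilde\chi,\tag{10}$$

where each coordinate uses the $\pi_b$ of its block of $\chi$. The minimizing $P$ is then given by (9) at $\chi^{\rm out}$.

By formula (14) of Appendix A, the terms of the objective that involve $\beta_{ij}$ add up to

$$\frac{p_j}n\Big[\varphi^\star(\beta_{ij})-\beta_{ij}\frac{s_{ij}(\chi^{\rm out})}\mu+(1-\theta-\pi_1)\varphi\Big(\frac{s_{ij}(\chi)}\mu\Big)+\pi_1\varphi\Big(\frac{s_{ij}(\tilde\chi)}\mu\Big)\Big].$$

In this display $p_j$ and $\beta_{ij}$ are the optimization variables. So the minimizing $\beta_{ij}$ is also given by (9) at $\chi^{\rm out}$. The minimum value is $-p_jV_{ij}/n$, where

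$$V_{ij}=\varphi\Big(\frac{s_{ij}(\chi^{\rm out})}\mu\Big)-(1-\theta-\pi_1)\varphi\Big(\frac{s_{ij}(\chi)}\mu\Big)-\pi_1\varphi\Big(\frac{s_{ij}(\tilde\chi)}\mu\Big).\tag{11}$$

Let $\tilde V_{ij}$ be the value of (11) when $\xi^\sharp=\tilde\xi$ and $\chi=\tilde\chi$.

**Averages over the data.** The step needs three kinds of averages:

$$\frac1n\sum_i\Big(\sum_jq^\sharp_{ij}\Big)\mathbf z_i,\qquad B_j:=\frac1n\sum_i\beta^\sharp_{ij},\qquad \frac1n\sum_iV_{ij}.$$

The first is the $\mathbf w$ component of $\mathcal G(\zeta^\sharp)$. The second gives its $c_j$ component, which is $p_j^\sharp(k_j/n-B_j)$. The third enters the coefficient of $p_j$.

Draw a batch $\mathcal B$ of $\lceil1/\pi_1\rceil$ independent uniform examples. Replace each of these averages $\frac1n\sum_iY_i$ by

$$\frac1n\sum_i\tilde Y_i+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}(Y_i-\tilde Y_i).\tag{12}$$

The first sum is computed whenever anchor block 1 changes. Replacing the third average in this way amounts to adding a zero-mean error to the $\mathbf p$ component of $\mathbf a$.

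Each $s_{ij}$ is a number depending on $i$ minus a number depending on $j$. On each half-line, $\varphi$ and $\varphi'$ are linear combinations of $1$, $t$ and $e^{\pm t}$. So sorting and prefix sums give all the required sums over $i$ and over $j$ at once. A batch costs $\tilde O(|\mathcal B|d+N)$, and a change of anchor block 1 costs $\tilde O(nd+N)$.

**The average over the table.** The $\mathbf v$ component of $\mathcal G(\zeta^\sharp)$ is $\sum_mP^\sharp_m\nabla\ell_m-A^\top\mathbf p^\sharp$. The second term is computed exactly in time $O(N)$. Whenever anchor block 2 changes, we compute $\tilde P$, its cumulative sums, and $\sum_m\tilde P_m\nabla\ell_m$ in time $O(N^2)$.

To estimate the first term, draw $m\sim P^\sharp$ and $m'\sim\tilde P$ independently and form

$$\sum_{o}\tilde P_{o}\nabla\ell_{o}+W(m,m')\,(\nabla\ell_m-\nabla\ell_{m'}),\qquad W(m,m')=\frac{P^\sharp_m\tilde P_{m'}-P^\sharp_{m'}\tilde P_m}{P^\sharp_m\tilde P_{m'}+P^\sharp_{m'}\tilde P_m}.\tag{13}$$

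The unknown normalizing constant of $P^\sharp$ cancels in $W$. We average $\lceil1/\pi_2\rceil$ independent copies of (13). Given the samples, this takes time $O(N+1/\pi_2)$ by prefix sums. The samples from $P^\sharp$ come from the next lemma, proved in Appendix B.

**Lemma 7** *Let $\mathbf v^0,\dots,\mathbf v^T$ be revealed one at a time, with $\|\mathbf v^{t+1}-\mathbf v^t\|_\infty\le\mu$. In total time $O(N^2+TN\log N)$ one can maintain a structure that, at time $t$, draws independent exact samples from $P_m\propto\exp(\ell_m(\mathbf v^t)/\mu)$. Each sample takes expected time $O(\log N)$.*

By (10) with $\pi_2=\theta$, a step moves $\chi^v$ by at most $4\theta$ in the maximum norm. The consecutive points at which we sample are therefore at most $8\theta\le\mu$ apart, and the lemma applies.

**The remaining minimization.** The minimization over $\mathbf w$ is a projection onto the ball, and the one over $\mathbf v$ is coordinatewise clipping. What is left has the form

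$$\min_{\mathbf p,\mathbf c}\ \sum_j\big(p_jc_j^2+16p_j\log p_j+a_jp_j+a'_jc_j\big).$$

As in [13], we alternate the two exact partial minimizations

$$p_j\propto e^{-(a_j+c_j^2)/16},\qquad c_j=\operatorname{clip}_{[-1,1]}\big(-a_j'/(2p_j)\big).$$

A change of at most $x$ in every $c_j^2$ changes every $\log p_j$ by at most $x/8$. It therefore changes every new $c_j^2$ by at most $x/4$. After $O(\log(1/\tau))$ rounds, $\iota_j:=(c_j^{\rm old})^2-(c_j^{\rm new})^2$ satisfies $|\iota_j|\le\tau$.

The pair $(\mathbf p,\mathbf c^{\rm new})$ meets the optimality conditions of this convex problem with $a_j$ replaced by $a_j+\iota_j$. So the computed point is *exactly* $\operatorname{Step}(\mathbf a)$ for

$$\mathbf a=\eta\mathcal G(\zeta^\sharp)+\mathbf e+\boldsymbol\iota,$$

where $\mathbf e$ is the sampling error and $\boldsymbol\iota$ has only a $\mathbf p$ component.

### 5.2 Rate of Convergence

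The analysis rests on the following lemma, proved in Appendix C.

**Lemma 8** *Conditionally on the state at the start of an iteration,*

$$\mathbb E\,D(\zeta^*,\zeta^+)\le\sum_b\Big[(1-\theta-\pi_b)D_b(\zeta^*,\zeta)+\pi_bD_b(\zeta^*,\tilde\zeta)\Big]+6\tau.$$

**Proof of Theorem 4** Let $\omega_b=1+\theta/(2\pi_b)\le3/2$, and define

$$\Lambda=\sum_b\big[D_b(\zeta^*,\zeta)+\omega_bD_b(\zeta^*,\tilde\zeta)\big].$$

Lemma 8 and the rule for the anchor give

$$\mathbb E\Lambda^+\le\sum_b\Big[\big(1-\tfrac\theta2\big)D_b(\zeta^*,\zeta)+\big(\omega_b-\tfrac\theta2\big)D_b(\zeta^*,\tilde\zeta)\Big]+6\tau\le\big(1-\tfrac\theta3\big)\Lambda+6\tau.$$

By Lemma 6, $\zeta^*$ has the form (9) with $\chi=\xi^*$. The arguments of $\varphi'$ and $\exp$ at $\zeta^*$ and at the initial point therefore differ by at most $2/\mu$. The other terms of the initial divergence are $O(\log N)$, so initially $\Lambda=O(1/\mu)$.

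Take $\tau=\theta\rho\delta^2/100$ and $T=\lceil C\theta^{-1}\log(1/(\mu\rho))\rceil$. Then $\mathbb E\Lambda\le\rho\delta^2/2$ at the end. Since $\Lambda\ge\frac12\|\mathbf w-\mathbf w^*\|^2$, Markov's inequality gives $\|\mathbf w-\mathbf w^*\|\le\delta$ with probability at least $1-\rho$. In that case $f(\mathbf w)\le\min f+10\delta$.

The setup costs $\tilde O(nd+M+N^2)$. The expected amortized cost of an iteration is

$$\tilde O\big(d/\pi_1+\pi_1nd+N+1/\theta+\theta N^2\big)=\tilde O\big(d\sqrt n+\theta nd+1/\delta\big).$$

Multiplying by $T=\tilde O(1/\theta)=\tilde O(1/\delta)$ gives the stated time. ■

### 5.3 Other Rank Based Risks

The part of the algorithm that touches the data does not depend on the table. Consider

$$R_{\rm emp}(\mathbf w)=\max_{\mathbf a\in\mathcal A}\Big[\gamma_{\mathbf a}+\sum_ka_k^+S_k^+(\mathbf w)+\sum_la_l^-S_l^-(\mathbf w)\Big],$$

where $\mathcal A$ is finite and the weights in each class are nonnegative with sum at most 1. The $u_i$ may be any affine functions with gradients of norm at most $2R$.

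**Corollary 9** *For such a risk, an $\epsilon$ accurate solution can be found with probability $1-\rho$ in expected time $\tilde O(nd+d\sqrt{n\kappa}+\kappa)$, plus the cost of $\tilde O(\sqrt\kappa)$ subproblems. Each subproblem minimizes a positive multiple of the function $H$ below plus a diagonal quadratic, over a box in $O(\sqrt\kappa)$ variables. If $|\mathcal A|=1$, the subproblems fit within the stated time.*

**Proof** Let $j(k)$ be the node to which $k$ rounds down in its class. After the rescaling of Section 4.1, put

$$H(\mathbf v)=\max_{\mathbf a\in\mathcal A}\Big[\gamma_{\mathbf a}+\sum_\pm\sum_ka_k^\pm\big(S_k^\pm(\mathbf 0)+(A\mathbf v)_{j(k)}\big)\Big].$$

Lemma 5 holds with $H$ in place of $2\max_m\ell_m$, because the weights are nonnegative and total at most 2. Delete block 2, and replace $g(\mathbf w)$ by $g(\mathbf w)+H(\mathbf v)$ in (8) and in $\Psi$. The proofs of Lemmas 6 and 8 use only convexity and continuity of this term. The minimization over $\mathbf v$ becomes the stated subproblem, which reduces to clipping when $H$ is affine. ■

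The case $|\mathcal A|=1$ includes every weighted average of the sorted hinge losses with nonincreasing weights of size $O(1/n)$. To see this, take $u_i=1-y_i\langle\mathbf w,\mathbf x_i\rangle$, place these in one class with $n$ dummy examples having $u_i=0$, and rescale by a constant.

## 6 Outlook and Conclusion

The ability to handle non-decomposable scores has been a principal reason for using batch solvers such as CPM. For contingency table scores on bounded data, we have shown that the original objective (2) can be minimized with as few data accesses as accelerated finite-sum methods use for the hinge loss, up to logarithms.

Earlier stochastic methods for such scores give different guarantees. Kar, Narasimhan and Jain [20] treat surrogates for precision at $k$ and partial AUC through uniform convergence, at rates that are not accelerated. The methods of [21, 22] optimize other relaxations, built from losses on individual examples. Shi, Zhang and Yu [23] apply Bregman variance reduction to an adversarial prediction formulation of the $F$-score. Variance-reduced methods for spectral risks appear in [24, 25].

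Several of our tools are borrowed. The anchor comes from [10, 11] and the implicit dual variables from [15]. The regularizer for the thresholds is from [13], and [14] showed how to use it within mirror prox. Dyadic time scales combined with rejection sampling from a softmax appear in [17]. To our knowledge, the reformulation (6), the variance-reduced estimation of the constants (11), and the use of the table's geometry in Lemma 7 are new.

The result has limitations. The constants and logarithmic factors are large, the analysis assumes exact real arithmetic, and we report no experiments. The count $n+\sqrt{n\kappa}$ is optimal for black-box finite sums when $\kappa\ge Cn$ [7], but that bound does not cover linear models, and we do not prove that the term $d\sqrt{n\kappa}$ is necessary. Finally, we have no comparable running time for ranking scores such as average precision. Corollary 9 suggests looking for a fast solver for its subproblems.

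# Supplementary Material

## A Concepts from Convex Analysis

The function $\varphi$ has $0<\varphi'<1$ and $\varphi''(t)=\frac12e^{-|t|}$. Its dual $\varphi^\star$ is continuous and 2-strongly convex on $[0,1]$, with values in $[-\frac12,0]$. So the perspective $p\varphi^\star(q/p)$ is convex and continuous on $0\le q\le p$.

The Hessian of $pc^2+16p\log p$ has positive diagonal and determinant $32-4c^2>0$ for $|c|\le1$. Hence $h$ is convex on $Z$.

The Bregman divergence is $D(\zeta',\zeta)=h(\zeta')-h(\zeta)-\langle\nabla h(\zeta),\zeta'-\zeta\rangle$. All iterates have $p_j>0$, $P_m>0$ and $0<\beta_{ij}<1$, so $h$ is differentiable at them. If $\beta=\varphi'(t)$, the divergence of the perspective at $(p',p'\beta')$ from $(p,p\beta)$ is

$$p'\big[\varphi^\star(\beta')+\varphi(t)-t\beta'\big]\ \ge\ p'(\beta'-\beta)^2.\tag{14}$$

Since $\Psi-h$ is convex, the optimality condition at $\zeta^{\rm out}=\operatorname{Step}(\mathbf a)$ gives

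$$D(\hat\zeta,\zeta^{\rm out})\le\langle\mathbf a,\hat\zeta-\zeta^{\rm out}\rangle+\Psi(\hat\zeta)-\Psi(\zeta^{\rm out})\quad\text{for all }\hat\zeta\in Z.\tag{15}$$

We compare the divergences with the following distances:

$$\begin{aligned}
\operatorname{dist}_1^2(\zeta,\zeta')={}&\|\mathbf w-\mathbf w'\|^2+\|\mathbf v-\mathbf v'\|_\nu^2+\sum_j\big(\sqrt{p_j}-\sqrt{p'_j}\big)^2\\
&+\sum_j\big(\sqrt{p_j}\,c_j-\sqrt{p'_j}\,c'_j\big)^2+\frac1n\sum_{i,j}\big(\sqrt{p_j}\,\beta_{ij}-\sqrt{p'_j}\,\beta'_{ij}\big)^2,\\
\operatorname{dist}_2^2(\zeta,\zeta')={}&\sum_m\big(\sqrt{P_m}-\sqrt{P'_m}\big)^2.
\end{aligned}$$

Put $\operatorname{dist}^2=\operatorname{dist}_1^2+\operatorname{dist}_2^2$. All three are Euclidean distances after a change of variables, so they satisfy the triangle inequality.

**Lemma 10** *For any two points $\zeta,\zeta'\in Z$ at which $h$ is differentiable:*

*(i) $\operatorname{dist}_b^2\le4D_b(\zeta',\zeta)$ for $b=1,2$.*

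*(ii) Both $\sum_jp_j(c_j-c_j')^2$ and $\frac1n\sum_{i,j}p_j(\beta_{ij}-\beta'_{ij})^2$ are at most $2\operatorname{dist}_1^2$.*

*(iii) $\displaystyle\sum_j\frac{(p_j-p_j')^2}{p_j+p'_j}\le2\operatorname{dist}_1^2$, $\ \displaystyle\frac1n\sum_{i,j}\frac{(q_{ij}-q'_{ij})^2}{p_j+p'_j}\le\operatorname{dist}_1^2$, and $\|P-P'\|_1\le2\operatorname{dist}_2$.*

**Proof** Drop the indices and write $x=|\sqrt p-\sqrt{p'}|$.

(i) The divergence of $pc^2$ is $p'(c'-c)^2+2c(p'-p)(c'-c)$. We have $|p'-p|\le2x\sqrt{p'}+x^2$ and $|c'-c|\le2$, so the second term is at least $-\frac12p'(c'-c)^2-12x^2$. Relative entropy is at least $\sum x^2$, which already proves the case $b=2$. With (14) we get

$$D_1\ge\tfrac12\|\mathbf w-\mathbf w'\|^2+\tfrac12\|\mathbf v-\mathbf v'\|_\nu^2+4\sum x^2+\tfrac12\sum p'(c'-c)^2+\tfrac1n\sum p'(\beta'-\beta)^2.$$

Now use $(\sqrt p\,c-\sqrt{p'}c')^2\le2p'(c-c')^2+2x^2$, and the same inequality for $\beta$.

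(ii) We have $\sqrt p\,|c-c'|\le|\sqrt p\,c-\sqrt{p'}c'|+x$, and likewise for $\beta$.

(iii) First, $(p-p')^2\le2(p+p')x^2$. Next, $|q-q'|\le\sqrt p\,|\sqrt p\,\beta-\sqrt{p'}\beta'|+\sqrt{p'}\,x$, and Cauchy–Schwarz gives the second claim. The third also follows from Cauchy–Schwarz. ■

## B Proof of Lemma 7

Number the nodes of each class in increasing order. Let $2^L$ be the least power of two that is at least the number of nodes in each class. Then $L\ge1$ and $2^L\le6n/n_0$, so $\nu_j\le6\cdot2^{-L}$. Place the cells in a $2^L\times2^L$ array, and consider its quadtree. A square of depth $r$ has side $2^{L-r}$.

Let $E_t(m)=\ell_m(\mathbf v^t)/\mu$. Differences $E_t-E_{t'}$ do not involve $\Gamma$, so they are defined at every pair of nodes. The oscillation of $E_{t+1}-E_t$ on a square of depth $r$ is at most

$$2^{L-r}\max_j\nu_j\le6\cdot2^{-r}.$$

Let $T_r$ be the largest power of two not exceeding $\max(1,2^r/L)$. Let $t_r$ be $t$ rounded down to a multiple of $T_r$. Then $t=t_0\ge t_1\ge\dots\ge t_L$, and $t_r-t_{r+1}\le2^{r+1}/L$.

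Let $m_r$ be the corner with smallest indices of the depth $r$ square containing $m$. Define

$$\hat E(m)=E_{t_L}(m)+\sum_{r=0}^{L-1}(E_{t_r}-E_{t_{r+1}})(m_r).$$

With $m$ in place of each $m_r$, the sum telescopes to $E_t(m)$. Therefore

$$|\hat E(m)-E_t(m)|\le\sum_{r=0}^{L-1}\frac{2^{r+1}}L\cdot6\cdot2^{-r}=12.$$

Give each cell the weight $\exp E_{t_L}(m)$, and give weight zero to squares with no retained cell. Give any other square of depth $r<L$ the sum of its children's weights, multiplied by $\exp(E_{t_r}-E_{t_{r+1}})$ at its corner.

Descending the tree in proportion to these weights produces $m$ with probability proportional to $e^{\hat E(m)}$. Accept it with probability $e^{E_t(m)-\hat E(m)-12}\ge e^{-24}$. An accepted cell has exactly the required distribution, and the expected time is $O(L)$.

The weights at depth $r$ depend only on $t_r,\dots,t_L$, so they change only when $T_r$ divides $t$. We store the vectors $A\mathbf v^{t_r}$ and recompute the affected levels from the bottom up. Depth $r$ costs

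$$O\big(4^r(1+T/T_r)\big)=O(4^r+TL2^r)$$

in total. Summing over $r$ and using $2^L\le2N$ proves the lemma. ■

## C Proof of Lemma 8

Write the two linear terms as $\mathbf a'=\eta\mathcal G(\zeta)+\mathbf e'+\boldsymbol\iota'$ and $\mathbf a^+=\eta\mathcal G(\zeta')+\mathbf e^++\boldsymbol\iota^+$. Define

$$X=\operatorname{dist}(\zeta^+,\zeta')+\operatorname{dist}(\zeta',\zeta),\qquad Y^2=\operatorname{dist}^2(\zeta',\zeta)+\sum_b\pi_b\operatorname{dist}_b^2(\zeta',\tilde\zeta).$$

The constants $C$ below do not depend on $\eta$.

**Step 1: the shadow stays near its anchor.** We claim that at the start of every iteration,

$$\|\chi^w-\tilde\chi^w\|\le2\theta/\pi_1,\qquad\|\chi^c-\tilde\chi^c\|_\infty\le2\theta/\pi_1.\tag{16}$$

This holds initially. If the anchor is kept, then in these coordinates (10) gives

$$\chi^+-\tilde\chi=(1-\pi_1)(\chi-\tilde\chi)+\theta(\xi'-\chi),$$

which preserves (16). If the anchor is replaced, the new difference is $\chi^+-\chi$. Its norm is at most $4\theta\le2\theta/\pi_1$.

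**Step 2: the normalizing constants.** We claim that

$$|V_{ij}-\tilde V_{ij}|\le\eta\big(\|\mathbf w^\sharp-\tilde{\mathbf w}\|+|c_j^\sharp-\tilde c_j|\big)+24\eta\,|\beta_{ij}-\tilde\beta_{ij}|.\tag{17}$$

Let $a,\tilde a,t,\tilde t$ be the values of $s_{ij}/\mu$ at $\xi^\sharp,\tilde\xi,\chi,\tilde\chi$. Then $V_{ij}=V(a,t)$ and $\tilde V_{ij}=V(\tilde a,\tilde t)$, where

$$V(a,x)=\varphi\big(x+\theta(a-x)+\pi_1(\tilde t-x)\big)-(1-\theta-\pi_1)\varphi(x)-\pi_1\varphi(\tilde t).$$

Since $|\partial_aV|\le\theta=\eta\mu$, changing $a$ to $\tilde a$ costs at most the first term of (17). Next,

$$\partial_xV(\tilde a,x)=(1-\theta-\pi_1)\big[\varphi'(x+\sigma)-\varphi'(x)\big],\qquad\sigma=\theta(\tilde a-x)+\pi_1(\tilde t-x).$$

The function $s_{ij}$ varies by at most 4 on $\Xi$. Together with (16), this gives $|\sigma|\le8\eta\le1$ for $x$ between $t$ and $\tilde t$. Because $\log\varphi''$ is 1-Lipschitz,

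$$|\partial_xV(\tilde a,x)|\le e|\sigma|\varphi''(x)\le24\eta\,\varphi''(x).$$

Integrating from $\tilde t$ to $t$ gives the second term of (17). In particular $|V_{ij}-\tilde V_{ij}|\le28\eta$.

**Step 3: the variance.** The sampling error $\mathbf e$ has components in $\mathbf w$, $\mathbf v$, $\mathbf c$ and $\mathbf p$ only. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\nu$, and put

$$|\mathbf e|^2=\|\mathbf e^w\|^2+\|\mathbf e^v\|_*^2+\sum_j(e_j^c)^2/p_j^\sharp+\sum_jp_j(e_j^p)^2.$$

Condition on everything before the samples are drawn. The estimate (12) is unbiased, and its mean square error is at most $\frac{\pi_1}n\sum_i\|Y_i-\tilde Y_i\|^2$. By Lemma 10(iii) with Cauchy–Schwarz, by Lemma 10(ii), and by (17) with Lemma 10(ii), respectively,

$$\begin{aligned}
\mathbb E\|\mathbf e^w\|^2&\le2\eta^2\pi_1\operatorname{dist}_1^2(\zeta^\sharp,\tilde\zeta),\\
\mathbb E\sum_j(e^c_j)^2/p_j^\sharp&\le2\eta^2\pi_1\operatorname{dist}_1^2(\zeta^\sharp,\tilde\zeta),\\
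\mathbb E\sum_jp_j(e_j^p)^2&\le C\eta^2\pi_1\big[\operatorname{dist}_1^2(\zeta^\sharp,\zeta)+\operatorname{dist}_1^2(\zeta,\tilde\zeta)\big].
\end{aligned}$$

For the last line we split $\xi^\sharp-\tilde\xi$ at $\xi$. Step 2 also gives $\|\mathbf e^p\|_\infty\le56\eta$.

For (13), let $K(m,m')=P^\sharp_m\tilde P_{m'}$, so that $W=(K-K^\top)/(K+K^\top)$ entrywise. The product $W(m,m')(\nabla\ell_m-\nabla\ell_{m'})$ is symmetric in $m$ and $m'$. Its mean is therefore

$$\frac12\sum_{m,m'}(K-K^\top)(m,m')\,(\nabla\ell_m-\nabla\ell_{m'})=\sum_m(P^\sharp_m-\tilde P_m)\nabla\ell_m,$$

so (13) is unbiased. By the same symmetry,

$$\mathbb EW^2=\frac12\sum\frac{(K-K^\top)^2}{K+K^\top}\le\sum\big(\sqrt K-\sqrt{K^\top}\big)^2=2-2\Big(\sum_m\sqrt{P^\sharp_m\tilde P_m}\Big)^2\le2\operatorname{dist}_2^2(\zeta^\sharp,\tilde\zeta).$$

Since $\|\nabla\ell_m\|_*\le\frac12$, we get $\mathbb E\|\mathbf e^v\|_*^2\le2\eta^2\pi_2\operatorname{dist}_2^2(\zeta^\sharp,\tilde\zeta)$.

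By the triangle inequality, each of these four bounds is at most $C\eta^2Y^2$ for every realization of $\zeta'$. Hence

$$\mathbb E|\mathbf e'|^2+\mathbb E|\mathbf e^+|^2\le C\eta^2\,\mathbb EY^2.\tag{18}$$

**Step 4: the cross terms.** Any two of $\zeta,\zeta',\zeta^+$ are within distance $X$. So for any $\zeta^1,\zeta^2,\zeta^3$ among them, Lemma 10(ii) gives

$$\sum_jp_j^1(c_j^2-c_j^3)^2\le8X^2,\tag{19}$$

where the superscripts on $p$ and $c$ label the points.

Write dots for differences of two points. The bilinear part of $\mathcal L$ is bounded in absolute value by

$$\big(\|\dot P\|_1+\|\dot{\mathbf p}\|_1\big)\|\dot{\mathbf v}\|_\nu+\frac1n\sum_{i,j}|\dot q_{ij}|\,\|\dot{\mathbf w}\|+\sum_j\Big(|\dot p_j|+\frac1n\sum_i|\dot q_{ij}|\Big)|\dot c_j|.$$

By Cauchy–Schwarz, Lemma 10(iii) and (19), this is at most $CX^2$ whenever the primal and the dual difference are each taken between two of our three points. The quantity $\langle\mathcal G(\zeta)-\mathcal G(\zeta'),\zeta^+-\zeta'\rangle$ is a difference of two such bilinear expressions. So it is at most $CX^2$.

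Now let $\mathbf e$ be either sampling error. By Cauchy–Schwarz and (19), the $\mathbf w$, $\mathbf v$ and $\mathbf c$ parts of $\langle\mathbf e,\zeta^+-\zeta'\rangle$ are at most $C|\mathbf e|X$ in absolute value.

For the $\mathbf p$ part, write $\mathbf p^+-\mathbf p'=(\mathbf p^+-\mathbf p)-(\mathbf p'-\mathbf p)$ and use

$$|\hat p_j-p_j|\le2\sqrt{p_j}\,\big|\sqrt{\hat p_j}-\sqrt{p_j}\big|+\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2.$$

This bounds it by $4|\mathbf e|X+2\|\mathbf e^p\|_\infty X^2$.

The terms $\boldsymbol\iota',\boldsymbol\iota^+$ contribute at most $4\tau$. Using $|\mathbf e|X\le|\mathbf e|^2/\eta+\eta X^2$ and (18), we obtain

$$\mathbb E\langle\mathbf a'-\mathbf a^+,\zeta^+-\zeta'\rangle\le C_0\eta\,\mathbb E(X^2+Y^2)+4\tau\tag{20}$$

for an absolute constant $C_0$. Fix $\eta=\min\{1/8,\ 1/(24C_0)\}$.

**Step 5: conclusion.** Apply (15) to $\zeta'$ with $\hat\zeta=\zeta^+$, and to $\zeta^+$ with $\hat\zeta=\zeta^*$. Adding the two inequalities gives

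$$D(\zeta^*,\zeta^+)+D(\zeta^+,\zeta')\le\langle\mathbf a'-\mathbf a^+,\zeta^+-\zeta'\rangle+\langle\mathbf a^+,\zeta^*-\zeta'\rangle+\Psi(\zeta^*)-\Psi(\zeta').$$

By (7), (8) and $\theta=\eta\mu$,

$$\eta\langle\mathcal G(\zeta'),\zeta^*-\zeta'\rangle+\tfrac\eta2\big(g(\mathbf w^*)-g(\mathbf w')\big)+\theta\big(h(\zeta^*)-h(\zeta')\big)\le0.$$

The second step uses fresh samples, so $\mathbb E\langle\mathbf e^+,\zeta^*-\zeta'\rangle=0$. Also $\langle\boldsymbol\iota^+,\zeta^*-\zeta'\rangle\le2\tau$. Together with (20), these facts give the inequality of the lemma with the additional term $\mathbb E[C_0\eta(X^2+Y^2)-Q]$ on the right, where

$$Q=D(\zeta^+,\zeta')+\sum_b\big[(1-\theta-\pi_b)D_b(\zeta',\zeta)+\pi_bD_b(\zeta',\tilde\zeta)\big].$$

Since $1-\theta-\pi_b\ge\frac12$, Lemma 10(i) gives $Q\ge(X^2+Y^2)/24$. The additional term is therefore nonpositive. ■

## D Proof of Theorem 2

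**(a)** Let $\sigma=c\sqrt\epsilon$ for a small constant $c$ that depends on the implied constants of the score. Partition $\{0,\dots,n_+\}$ into $\{0\}$ and the intervals $[(1+\sigma)^t,(1+\sigma)^{t+1})$. Take the common refinement with the mirror image of this partition under $k\mapsto n_+-k$. Do the same for $l$. Each axis then has $O(\sigma^{-1}\log n)$ intervals.

On each resulting rectangle, each of the four counts is identically zero or varies by a factor of at most $1+\sigma$. The same then holds for every form $L_t$.

Consider a product that does not vanish on the rectangle, and let $U\le1$ be its value at one corner. On the rectangle it equals

$$U\prod_t(1+x_t)^{\gamma_t}=U\Big(1+\sum_t\gamma_tx_t\Big)+O(\sigma^2),$$

where each $x_t$ is affine in $(k,l)$ and $|x_t|\le\sigma$. So $\Delta$ is within $\epsilon/4$ of an explicit score $\hat\Delta$ that is affine on every rectangle. It suffices to solve the problem for $\hat\Delta$ to accuracy $\epsilon/2$.

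The table is needed only in (5). The common refinement of the rectangles and the cells has $\tilde O((\epsilon^{-1/2}+N)^2)$ parts. This is $\tilde O(\kappa)$, because $\lambda\le R^2$ implies $1/\epsilon\le\kappa$.

The sequences $k\mapsto S^\pm_k(\mathbf 0)$ are concave. On each part, the objective in (5) is therefore a concave function of $k$ plus a concave function of $l$, and two binary searches maximize it. This replaces $M$ by $\tilde O(\kappa)$ in Theorem 1.

**(b)** If $\kappa\le nd^2$, then $\kappa\le d\sqrt{n\kappa}$, and the claim follows from (a) or from Theorem 1. Suppose now that $\kappa>nd^2$.

For the listed scores, the value and a subgradient of $J$ can be computed in time $\tilde O(nd)$. This is immediate from (3) when $M=O(n)$. The score $F_\beta$ is affine on each line where $\mathrm{TP}+\mathrm{FP}$ is constant, and the Jaccard index is affine on each line where $\mathrm{FP}$ is constant. The objective of (3) is concave along each of these $O(n)$ lines, so binary search applies.

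We use the following result of Lee, Sidford and Wong [18]. Suppose a convex function on $\mathbb R^d$ has a first-order oracle of cost $T_0$, and a given ball contains a minimizer. Then a point with error at most $\alpha$ times the function's range on the ball can be found in expected time $O\big((dT_0+d^3)\log^{O(1)}(d/\alpha)\big)$.

In the normalization of Section 4.1, take the ball of radius $1/\lambda$ and $\alpha=\Theta(1/\kappa)$. If $d>n$, first pass to an orthonormal basis of the span of the data, in time $O(n^2d)$. The total time is $\tilde O(nd^2)$, and $nd^2\le d\sqrt{n\kappa}$. ■

## E Proof of Proposition 3

Let $n_+=n_-=n/2$ and $x_i=y_ia_i/2$. Take $a_i=1$ for the negative examples. For the positive examples, draw the $a_i$ independently and uniformly from $\{\frac12,1\}$. Let $\Sigma_k$ be the sum of the $k$ smallest $a_i$ in the positive class. Put $\Sigma=\Sigma_{n_+}$ and $w^*=n/\Sigma\in[2,4]$.

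The $F_1$ loss satisfies

$$\Delta(k,l)=\frac{k+l}{2n_+-k+l}\le\frac{k/2}{k/2+(n_+-k)}+\frac l{n_+}\le\frac{\Sigma_k+l}\Sigma.$$

By (3), $R_{\rm emp}(w)=0$ for all $w\ge w^*$. The pair $(k,l)=(n_+,0)$ gives $R_{\rm emp}(w)\ge1-w/w^*$ for all $w$.

With $\lambda=1/32$ it follows that

$$J(w)-J(w^*)\ge\begin{cases}(1/w^*-\lambda w^*)(w^*-w)&\text{if }w\le w^*,\\ \lambda w^*(w-w^*)&\text{if }w\ge w^*.\end{cases}$$

In both cases this is at least $|w-w^*|/16$. So a fixed output is $\epsilon$ accurate only if $\Sigma$ lies in an interval of length at most $8\epsilon n$. Such an interval contains at most $16\epsilon n+1$ possible values of $\Sigma$.

Suppose the algorithm reads at most $n/4$ examples. Conditionally on its coins and on what it has read, at least $n/4$ of the $a_i$ remain independent and uniform. Each value of $\Sigma$ therefore has conditional probability $O(1/\sqrt n)$. The success probability is $O(\epsilon\sqrt n+1/\sqrt n)$, which is below $2/3$ for small $c$ and large $n$. ■
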